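# The Round Complexity of Nonconvex Federated Learning under Every Law of Correlated Device Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices in Federated Learning (FL) fail together, and devices that fail together often hold similar data. Current remedies reweight clients by their availability and pairwise failure correlations. It has not been known what a given pattern of correlated failure costs the best possible algorithm, or which statistics of the pattern determine that cost.

We answer both questions for mean-square smooth nonconvex objectives. Let each round's responding clients be an independent draw from an arbitrary law on subsets of clients. Let $V(\tau)$ be the minimax squared error for linearly estimating a population mean from the clients heard in $\tau$ rounds. The number of rounds needed to find an $\varepsilon$-stationary point is

$$\Theta\Big(T_{\rm cov}+K\,\frac{L\Delta}{\varepsilon^2}\Big),\qquad K=\max_{\tau\ge0}\,(\tau+1)\sqrt{V(\tau)},$$

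where $T_{\rm cov}$ is the median time to hear from every client. The constants are universal and there are no logarithmic factors. The lower bound allows randomisation and any number of local steps. The formula extends to adaptive client selection up to a squared logarithm. As consequences, two laws on $n$ clients with identical cohort sizes and pairwise correlations can differ in complexity by a factor of order $n^{1/4}$, and training can be polynomially slowed even when every group of clients is well covered.

## 1 Introduction

A synchronous training round cannot wait for every device. Probabilistic Synchronous Parallel (PSP) [1] therefore waits only for a sample. When the sample is uniform, the best rate for nonconvex training is understood: variance reduction attains it, and matching lower bounds are known [2–4].

Real samples are shaped by shared networks, power supplies and time zones. Behfar and Mortier [5] show experimentally that such failures can remove whole classes of data at once. Their protocol, Availability-Weighted PSP (AW-PSP), scores clients by availability, penalises pairwise co-failure, and selects for label coverage. Their convergence theorem, however, sees the failure law only through individual inclusion probabilities.

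This leaves two questions: (*i*) how fast can any algorithm train under a given failure law, and (*ii*) are pairwise correlation and coverage the right things to measure? Analyses of arbitrary sampling [6, 7] bound the performance of particular methods and so answer neither.

We make three contributions: (*i*) we define an index $K$ of the failure law and prove that it determines the round complexity up to universal constants (§2, §3); (*ii*) we extend the result to client selection and to laws known only through an availability trace (§3.3); and (*iii*) we show that neither pairwise correlation nor coverage accounts for the index (§4). Related work is in §5, and the main proofs are in Appendix A.

## 2 The Problem

**Objective.** There are $n$ clients with weights $0<q_i\le1/2$ summing to one. Client $i$ holds a differentiable $f_i:\mathbb R^d\to\mathbb R$, and $F=\sum_iq_if_i$. For a family $G=(G_i)_{i\le n}$ of scalars or vectors, write $\|G\|_q^2=\sum_iq_i\|G_i\|^2$ and $w^\top G=\sum_iw_iG_i$. With $G(x)=(\nabla f_i(x))_i$, we assume

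$$\|G(x)-G(y)\|_q\le L\|x-y\|,\qquad F(0)-\inf F\le\Delta.\tag{1}$$

Data heterogeneity is unrestricted. The functions may depend on the failure law in any way, which models the co-correlation of data and availability described in [5]. We put $X=L\Delta/\varepsilon^2$ and assume $X\ge2$. The letters $c,C$ denote positive universal constants.

**Failures and selection.** A *system* is a finite menu of probability laws on subsets of $[n]$. In round $t$ the server picks a law, and the responding set $A_t$ is drawn from it with fresh randomness. Each client responds with positive probability under some law. We write $U_\tau$ for the union of $\tau$ consecutive responding sets.

A menu with a single law $\mu$ describes arbitrary correlated failures, possibly combined with a fixed sampling rule such as PSP. In this case we write $p_i=\Pr(i\in A)$ and $\operatorname{hit}(S)=\Pr(A\cap S\ne\emptyset)$. Larger menus describe client selection. For example, there may be one law for each rule that picks a bounded cohort from the available devices.

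**Algorithms.** Each responder evaluates $(f_i,\nabla f_i)$ at up to $M<\infty$ points in sequence. A point may depend on shared random bits, the responding sets so far, all answers from earlier rounds, and that client's own answers in the current round. This is an oracle model in the style of [8], and it includes local training. Algorithms know the system and the problem parameters.

The *round complexity* $T^*$ is the least $T$ for which, in every dimension, some $T$-round algorithm outputs $\hat x$ with $\Pr(\|\nabla F(\hat x)\|\le\varepsilon)\ge3/4$ on every instance satisfying (1).

## 3 Optimal Training under Correlated Failure

### 3.1 Modeling the Cost of Failure

A *$\tau$-round survey* consists of a policy for choosing laws and a real weight vector $w$ supported on $U_\tau$. Both may depend on the observed responding sets and on random bits, but not on client data. Its *risk* is

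$$\sup_{g\in\mathbb R^n,\ \|g\|_q\le1}\mathbb E\big((w-q)^\top g\big)^2 .$$

Summing over coordinates shows that a risk bound also applies to vector-valued $g$. Let $V(\tau)$ be the infimum of the risk over surveys, and define the *failure index*

$$K=\max_{\tau\ge0}\,(\tau+1)\sqrt{V(\tau)}.$$

Let $T_{\rm cov}$ be the least $t$ for which some policy has $\Pr(U_t=[n])\ge1/2$. We have $V(0)=1$ and $V(\tau)\le2^{-\lfloor\tau/T_{\rm cov}\rfloor}$, so $K\ge1$ and the maximum is attained.

For $g\sim\mathcal N(0,\Gamma)$, let

$$r_\Gamma(U)=\operatorname{Var}(q^\top g\mid g_U)=\min_{\operatorname{supp}w\subseteq U}(w-q)^\top\Gamma(w-q).$$

With $\mathcal G=\{\Gamma\succeq0:\sum_iq_i\Gamma_{ii}\le1\}$, we have the dual formula

$$V(\tau)=\max_{\Gamma\in\mathcal G}\ \min_{\rm policy}\ \mathbb E\,r_\Gamma(U_\tau).\tag{2}$$

Indeed, the risk equals $\max_{\Gamma\in\mathcal G}\langle\Gamma,\mathbb E(w-q)(w-q)^\top\rangle$. Randomisation makes the achievable error matrices a convex set, and $\mathcal G$ is compact and convex, so the minimax theorem applies. For a single law, (2) is the $\ell_2$ form of the semidefinite program of Chen, Valiant and Valiant [9]; see also [10].

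For a single law, every nonempty $S$ also gives the *coverage bound*

$$K\ge\frac{\sqrt{q(S)}}{3\operatorname{hit}(S)},\qquad q(S)=\sum_{i\in S}q_i.\tag{3}$$

To see this, test with $g=\mathbf 1_S/\sqrt{q(S)}$ to get $V(\tau)\ge q(S)(1-\operatorname{hit}(S))^\tau$, and take $\tau=\lfloor1/(2\operatorname{hit}(S))\rfloor$.

### 3.2 Aggregating Stale Gradients

Long surveys are accurate but concern old iterates, while short surveys are current but noisy. Our method runs surveys of every dyadic length at once, each correcting the next longer one. It needs unbiased weights, which turn out to cost only a constant factor.

**Lemma 1.** *For a single law and every $\tau\ge1$, there is a $\tau$-round survey with $\mathbb Ew=q$ and risk at most $8K^2/\tau^2$.*

The method first spends $3T_{\rm cov}$ rounds collecting $\nabla F(0)$. It then numbers the rounds $t=0,1,\dots$, with $x_t$ known at the start of round $t$. Put $x_t=0$ for $t\le0$ and $G_t=G(x_t)$.

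For $j\ge1$ and $h=2^j$, define an anchor time and a linear extrapolation from it:

$$a=a_j(t)=h(\lfloor t/h\rfloor-1),\qquad P_j(t)=G_a+\frac{t-a}{h}(G_a-G_{a-h}).$$

Let $B_j(t)=P_j(t)-P_{j+1}(t)$. If $a\le0$, then $P_j(t)=G_0$ and $B_j(t)=0$. Otherwise let $w^{j,a}$ be the weights of Lemma 1 for the window of rounds $[a,a+h/2)$. The update is

$$v_t=\nabla F(0)+\sum_{j:\,a_j(t)>0}\big(w^{j,a_j(t)}\big)^\top B_j(t),\qquad x_{t+1}=x_t-\eta v_t.\tag{4}$$

After $N$ steps the method outputs a uniformly random iterate among $x_0,\dots,x_{N-1}$.

We have $h\le t-a<2h$ and $a_j(t)-a_{j+1}(t)\in\{h,2h\}$. It therefore suffices that responders in the window report gradients at the five known points $x_a,x_{a-h},\dots,x_{a-4h}$. Each responder evaluates at most $5\log_2N$ gradients per round and takes no local steps.

### 3.3 Round Complexity

**Theorem 2 (Every failure law).** *For every single law and every $M\ge C\log(KX)$,*

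$$c\,(T_{\rm cov}+KX)\ \le\ T^*\ \le\ C\,(T_{\rm cov}+KX).$$

*Method (4) attains the upper bound with $\eta=c/(KL)$.*

**Theorem 3 (Every selection mechanism).** *For every system and every $M\ge2$,*

$$c\,(T_{\rm cov}+KX)\ \le\ T^*\ \le\ C\big(T_{\rm cov}+KX\log^2(KX)\big).$$

*The same bounds hold for the class in which every $f_i$ is $L$-smooth, if $K$ is computed from (2) with $\mathcal G$ replaced by $\{\Gamma\succeq0:\Gamma_{ii}\le1\ \forall i\}$.*

A law has exponentially many parameters, but a trace of polynomial length is enough to compute good weights.

**Proposition 4 (Unknown law).** *Suppose there is a single law, and the server knows of it only a positive bound $p\le\min_ip_i$. Then $\operatorname{poly}(n,1/p)+CKX$ rounds suffice, with $M=O(\log(KX))$.*

## 4 Evaluation

Theorem 2 turns questions about all training algorithms into calculations of $K$. We ask four, each for a single law.

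- **RQ1:** How much can correlation hurt, and can it help?
- **RQ2:** Do pairwise correlations determine the cost?
- **RQ3:** Is the cost explained by poor coverage?
- **RQ4:** Can optimal surveys use nonnegative weights?

All examples have $q_i=1/n$.

### 4.1 The Range of the Cost

Let $K_0=1+\max_i\sqrt{q_i}/p_i$. Let $\Sigma$ be the covariance matrix of $\mathbf 1_A$, and let $\lambda\ge1$ satisfy $\Sigma\preceq\lambda\operatorname{Diag}(\Sigma)$. One may take the largest eigenvalue of the failure correlation matrix.

**Proposition 5.** $K_0/4\le K\le3\sqrt\lambda\,K_0$.

*Proof.* The lower bound follows from $K\ge1$ and (3) for singletons.

For the upper bound, let $Y_i=\mathbf 1\{i\notin U_\tau\}$ and $Z_{ij}=(1-p_i)(1-p_j)$. With $\circ$ denoting the entrywise product,

$$\operatorname{Cov}Y=(Z+\Sigma)^{\circ\tau}-Z^{\circ\tau}=\Sigma\circ\sum_{k<\tau}(Z+\Sigma)^{\circ k}\circ Z^{\circ(\tau-1-k)}.$$

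The Schur product theorem gives $\operatorname{Cov}Y\preceq\lambda\operatorname{Diag}(\operatorname{Cov}Y)$. For $\tau\ge1$, the weights $w_i=q_i(1-Y_i)/\mathbb E(1-Y_i)$ therefore have risk at most

$$\lambda\max_i\frac{q_i}{e^{p_i\tau}-1}\le2\lambda\max_i\frac{q_i}{(p_i\tau)^2}.\qquad\square$$

Thus pairwise independent failures have $K=\Theta(K_0)$, and no dependence improves on this by more than a constant. Since $\lambda=n$ is always admissible, dependence costs at most $O(\sqrt n)$. By (3), this order is attained when all clients are available together with probability at most $n^{-1/2}$ and otherwise all fail.

### 4.2 Pairwise Correlation

**Proposition 6.** *Let $n=b^2$ with $b\ge4$ even. There are two laws, both with exactly $b$ responders per round and with the same individual and pairwise response probabilities, such that $K\ge n^{1/4}/6$ for the first and $K\le24$ for the second.*

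*Proof.* Split the clients into $b$ groups of size $b$. The first law picks two distinct random groups and a random half of each. The second picks a whole random group with probability $\frac{b-2}{2(b-1)}$, and otherwise picks one client independently from each group.

Under both laws $p_i=1/b$. Two clients respond together with probability $\frac{b-2}{2b(b-1)}$ if they share a group, and $\frac1{2b(b-1)}$ otherwise.

For the first law, apply (3) to a group. For the second, use only the rounds with one client per group. Those rounds follow a law with $K_0=2$ and $\lambda\le2$, whose squared index is at most $72$. Their number $B$ is binomial with success probability at least $1/2$. Hence

$$V(\tau)\le72\,\mathbb E\frac1{(B+1)^2}\le144\,\mathbb E\frac1{(B+1)(B+2)}\le\frac{576}{(\tau+1)^2}.\qquad\square$$

Both laws have $T_{\rm cov}=O(\sqrt n\log n)$. For $X\ge\sqrt n\log n$, any general guarantee that depends only on cohort size and first- and second-order inclusion probabilities is therefore worse than Theorem 2 by $\Omega(n^{1/4})$ on the second law.

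### 4.3 Coverage

**Proposition 7.** *For $n=b^6$ with $b\ge2$, there is a law with $\operatorname{hit}(S)\ge\sqrt{q(S)}$ for every $S$, and yet $K\ge n^{1/24}/7$.*

*Proof.* Identify clients with labellings of the six edges of a tetrahedron by $[b]$. A *block* consists of the clients with prescribed labels on the three edges at one vertex. Let $A$ be a uniformly random block.

Let $S_v$ be the projection of $S$ onto the edges at vertex $v$. Each edge meets two vertices, so Shearer's inequality [11] gives $\prod_v|S_v|\ge|S|^2$. By the AM–GM inequality, $\operatorname{hit}(S)=\frac14\sum_v|S_v|/b^3\ge\sqrt{q(S)}$.

Two independent blocks meet with probability at most $1/b$. For $\tau=\lfloor\sqrt b\rfloor$, the sampled blocks are thus disjoint with probability at least $1/2$. Take $g_i=\xi_0+\sum_{B\ni i}\xi_B$, with independent standard Gaussians indexed by $0$ and by the blocks. Then $\operatorname{Var}g_i=5$. When the sampled blocks are disjoint, every $w$ supported on $U_\tau$ satisfies

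$$\operatorname{Var}\big((w-q)^\top g\big)\ge(1-w([n]))^2+\sum_{t\le\tau}(w(A_t)-b^{-3})^2\ge\frac{(1-\tau b^{-3})^2}{\tau+1}.$$

Now (2) gives $V(\tau)\ge1/(40(\tau+1))$, and so $K\ge b^{1/4}/7$. $\square$

Here the coverage bound (3) is constant. Every group is reached often enough, but the server cannot separate the common signal from the offsets of the blocks it hears.

### 4.4 Negative Weights

**Proposition 8.** *Place $n=b^2$ clients on a grid, and let one random row and one independent random column respond in each round. Then $K\le2$, but restricting surveys to nonnegative weights raises the index to $\Omega(n^{1/4})$.*

*Proof.* Let $h(x)$ and $h'(y)$ be $b/\tau$ times the number of appearances of row $x$ and column $y$. Use

$$w(x,y)=\big(h(x)+h'(y)-h(x)h'(y)\big)/n.$$

Then $q-w=(1-h)\otimes(1-h')/n$. The factors are independent and centred, with covariance at most $(b/\tau)I$. Hence $V(\tau)\le\tau^{-2}$.

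Now let $w\ge0$ and $1\le\tau\le b/8$. Test with $g(x,y)=\xi_0+\xi_x+\xi'_y$, again using independent standard Gaussians. If $w([n])<1/2$, the error variance is at least $1/4$. Otherwise the sampled rows or the sampled columns carry weight at least $1/4$, and the variance is at least $(1/4-\tau/b)^2/\tau$. The risk is therefore at least $1/(192\tau)$. Take $\tau=\lfloor b/8\rfloor$. $\square$

## 5 Related Work

Availability-aware methods such as F3AST [12], CA-Fed [13] and AW-PSP [5], and analyses of arbitrary participation [14], give guarantees for specific algorithms. For nonconvex finite sums, SPIDER [2] and PAGE [3] are optimal under uniform sampling, and [6, 7] give upper bounds for general unbiased samplings. Wang [15] proves lower bounds for capped cohorts on strongly convex quadratics. We know of no earlier matching bounds that hold for each joint failure law.

Our upper bound builds on nested variance reduction [16] and the descent inequality of [3]. The new ingredients are Lemma 1 and linear extrapolation, which together remove the dependence on the number of levels. Lemma 9 is a discrete, causal relative of Dorronsoro's estimate for affine approximation [17].

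The one-shot estimation problem is due to Chen, Valiant and Valiant [9], who also compute estimators from samples of the law. Brown-Cohen [10] solves it by online optimisation, and Proposition 4 adapts that approach.

Our lower bound uses the chain method and radial map of Carmon et al. [18]. Splitting information between two groups to defeat local steps follows Arjevani and Shamir [19]. The closest construction is that of Peng, Tang and Jia [20]. They hide each direction of a gated chain in the average of the components, using sign tables, to obtain the $\sqrt n$ bound for individually smooth finite sums. Our chain has the same architecture. What is new is the hiding distribution of Lemma 10, which is derived from the failure law and makes the bound tight for every law.

## 6 Conclusion

The cost of correlated failure in nonconvex FL is determined by how quickly responding clients reveal a population mean. Pairwise correlation bounds that cost from above and coverage bounds it from below, but both bounds can be off by a power of $n$.

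The results assume exact local gradients and fresh failure randomness in each round. They do not cover outages that persist over time, and the lower bound concerns high dimension. Whether the logarithms in Theorem 3 can be removed remains open.

## A Proofs of the Guarantees in Section 3

### A.1 Unbiased Surveys

*Proof of Lemma 1.* Put $\beta=K/\tau$. Since $V(\tau)<\beta^2$, some survey $w$ has risk at most $\beta^2$. By Jensen's inequality, its bias $b=q-\mathbb Ew$ satisfies $\sum_ib_i^2/q_i\le\beta^2$.

**Step 1: Truncate the bias.** Let $S=\{i:|b_i|>q_i\}$, and obtain $w'$ by setting the weights on $S$ to zero. Its bias $b'=q-\mathbb Ew'$ has $|b_i'|=\min(|b_i|,q_i)$. Also,

$$\operatorname{Var}(w'^\top g)=\operatorname{Var}\big(w^\top(g\mathbf 1_{S^c})\big)\le\beta^2\|g\|_q^2.$$

**Step 2: Estimate the bias from one round.** For every set $R$ of clients, Cauchy–Schwarz and (3) give

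$$\sum_{i\in R}|b_i'|\le\beta\sqrt{q(R)}\le3K\beta\operatorname{hit}(R).$$

Give each set $A$ a supply $3K\beta\,\mu(A)$ that it may send to its members, and give client $i$ a demand $|b_i'|$. The display says that every set of clients demands at most the supply adjacent to it. By the max-flow min-cut theorem, some flow $\phi(A,i)\ge0$ meets all demands exactly.

For $\mu(A)>0$, put $u_i(A)=\operatorname{sign}(b_i')\phi(A,i)/\mu(A)$. Then $u(A)$ is supported on $A$, $\mathbb Eu=b'$, $\mathbb E|u_i|\le q_i$, and $\sum_i|u_i|\le3K\beta$. Hence

$$\mathbb E(u^\top g)^2\le3K\beta\,\mathbb E\sum_i|u_i|g_i^2\le3K\beta\|g\|_q^2.$$

**Step 3: Combine.** The weights $w'+\tau^{-1}\sum_{t\le\tau}u(A_t)$ are unbiased. Their risk is at most $2\beta^2+6K\beta/\tau=8K^2/\tau^2$. $\square$

### A.2 Extrapolation Error

Let $R_j(t)=G_t-P_j(t)$ and $D_t=G_t-G_{t-1}$. The next lemma bounds the errors of all levels together, with no factor for their number.

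**Lemma 9.** *For every sequence $(G_t)$ in a Hilbert space that is constant for $t\le0$,*

$$\sum_{j\ge1}4^{-j}\sum_{0\le t<N}\|R_j(t)\|^2\le C\sum_{1\le t<N}\|D_t\|^2.$$

*Proof.* We may set $D_t=0$ for $t\ge N$. With $h=2^j$ and $a=a_j(t)$,

$$2^{-j}R_j(t)=(\mathcal R_jD)(t):=\frac1h\Big(\sum_{a<s\le t}D_s-\frac{t-a}h\sum_{a-h<s\le a}D_s\Big).$$

This vanishes if $D$ is constant on $(t-3h,t]$. In general its norm is at most $\frac2h\sum_{t-3h<s\le t}\|D_s\|$, so $\mathcal R_j$ has norm at most $6$ on $\ell^2(\mathbb Z)$.

Let $E_l$ average over the blocks $(m2^l,(m+1)2^l]$, and put $D^l=E_lD-E_{l+1}D$. Then $D=\sum_{l\ge0}D^l$ is an orthogonal decomposition. We claim

$$\|\mathcal R_jD^l\|\le15\cdot2^{-|j-l|/2}\|D^l\|.\tag{5}$$

- If $l<j$, then $D^l$ sums to zero on each block of length $2^{l+1}$, and $a$ and $a-h$ are endpoints of such blocks. Only the last incomplete block contributes. Thus $\|\mathcal R_jD^l\|\le2^{l+1-j}\|D^l\|$.
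- If $l\in\{j,j+1\}$, use $\|\mathcal R_j\|\le6$.
- If $l\ge j+2$, then $D^l$ is constant on blocks of length $2^l>3h$. So $\mathcal R_jD^l$ is nonzero only at the first $3h$ points of each block. There its norm is at most six times the larger norm of $D^l$ on that block and the preceding one. Thus $\|\mathcal R_jD^l\|^2\le216\cdot2^{j-l}\|D^l\|^2$.

This proves (5). The triangle inequality and Young's convolution inequality now give $\sum_j\|\mathcal R_jD\|^2\le C\sum_l\|D^l\|^2=C\|D\|^2$. $\square$

### A.3 Upper Bounds in Theorems 2 and 3

**Step 1: Descent.** By (1), $F$ is $L$-smooth. The step $x_{t+1}=x_t-\eta v_t$ therefore satisfies

$$F(x_{t+1})\le F(x_t)-\tfrac\eta2\|\nabla F(x_t)\|^2-\tfrac\eta2(1-L\eta)\|v_t\|^2+\tfrac\eta2\|v_t-\nabla F(x_t)\|^2.$$

Suppose that, for some $H\ge1$,

$$\sum_{t<N}\mathbb E\|v_t-\nabla F(x_t)\|^2\le H^2L^2\sum_{1\le t<N}\mathbb E\|x_t-x_{t-1}\|^2.\tag{6}$$

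Take $\eta=1/(2HL)$ and sum the descent inequality. The terms in $\|v_t\|^2$ absorb the errors, so a uniformly random iterate has $\mathbb E\|\nabla F(\hat x)\|^2\le4HL\Delta/N$. For $N\ge32HX$, Markov's inequality bounds the failure probability by $1/8$. Collecting $\nabla F(0)$ in $3T_{\rm cov}$ rounds fails with probability at most $1/8$. It remains to prove (6).

**Step 2: A single law.** Since $P_1(t)=G_0+\sum_jB_j(t)$, method (4) has error

$$v_t-\nabla F(x_t)=-q^\top R_1(t)+\sum_{j:\,a_j(t)>0}\big(w^{j,a_j(t)}-q\big)^\top B_j(t).$$

The family $B_j(t)$ is determined before round $a_j(t)$. So is every summand of higher level, because the window of level $j+1$ ends before round $a_{j+1}(t)+2^j\le a_j(t)$. The weights of level $j$ are unbiased and independent of this past. The summands are therefore orthogonal in expectation, and Lemma 1 gives

$$\mathbb E\|v_t-\nabla F(x_t)\|^2\le2\,\mathbb E\|R_1(t)\|_q^2+64K^2\sum_j4^{-j}\,\mathbb E\|B_j(t)\|_q^2.\tag{7}$$

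As $B_j=R_{j+1}-R_j$, Lemma 9 and (1) yield (6) with $H=CK$. This proves the upper bound in Theorem 2.

**Step 3: A general system.** Different levels may now need different policies, so we run their surveys one after another. Let $N=2^J$ and $v_0=\nabla F(0)$. For $1\le t<N$, let $h$ be the largest power of two dividing $t$. After computing $x_t$, run a fresh $h$-round survey of risk at most $K^2/h^2$, and set

$$v_t=v_{t-h}+w^\top(G_t-G_{t-h}).$$

This uses two queries per responder and $JN/2$ rounds in total. The survey at step $t$ has mean squared error at most

$$\frac{K^2L^2}{h^2}\mathbb E\|x_t-x_{t-h}\|^2\le\frac{K^2L^2}h\sum_{t-h<s\le t}\mathbb E\|x_s-x_{s-1}\|^2.$$

It enters exactly the $h$ estimates $v_t,\dots,v_{t+h-1}$. Each estimate contains at most $J$ survey errors, and each $s$ lies in at most $J$ of the intervals $(t-h,t]$. Cauchy–Schwarz gives (6) with $H=JK$. The least $J\ge1$ with $2^J\ge32JKX$ gives the upper bound in Theorem 3.

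Under individual smoothness, the Gram matrix of $G_t-G_{t-h}$ has diagonal entries at most $L^2\|x_t-x_{t-h}\|^2$. The same argument then applies with risk defined by the smaller set $\mathcal G$. $\square$

### A.4 A Hiding Distribution for Every System

A maximiser in (2) hides the mean in absolute terms, but the hidden part may be a tiny fraction of the mean. The chain needs a constant fraction. We obtain it by conditioning on part of a survey at the time scale that attains $K$.

**Lemma 10.** *For every system there are an integer $s\ge0$, a matrix $\Gamma\in\mathcal G$ and a centred Gaussian vector $g\in\mathbb R^n$ with the following properties. Put $\sigma^2=\operatorname{Var}(q^\top g)$, and call $U$* blind *if $\operatorname{Var}(q^\top g\mid g_U)\ge\sigma^2/48$.*

1. *$\operatorname{Var}g_i\le\Gamma_{ii}+16$ and $0<\sigma^2\le3$.*
2. *Every singleton is blind.*
3. *Under every policy, $U_s$ is blind with probability at least $1/16$.*
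4. *$(s+1)\sigma\ge K/2$ and $s+1\le5T_{\rm cov}$.*

*Proof.* **Step 1: Choose a set to condition on.** Let $\tau$ attain $K$, and write $V=V(\tau)$ and $s=\lceil\tau/2\rceil$. Let $\Gamma$ attain (2) at $\tau$, and write $r=r_\Gamma$. Maximality of $\tau$ gives $V(\lfloor\tau/2\rfloor)\le4V$. Hence some $\lfloor\tau/2\rfloor$-round policy hears a random set $W$ with $\mathbb Er(W)\le4V$.

For fixed $W$, let $\varphi(W)$ be the minimum of $\mathbb Er(W\cup U_s)$ over $s$-round policies. Concatenating policies shows that $\mathbb E\varphi(W)\ge V$. Thus $\mathbb E[\varphi(W)-r(W)/8]\ge V/2$, and we can fix a set $W$ with

$$\varphi(W)\ge V/2+\rho/8,\qquad\rho:=r(W).$$

Note that $V/2\le\varphi(W)\le\rho\le1$.

**Step 2: Subtract what $W$ reveals.** For $g^0\sim\mathcal N(0,\Gamma)$, put $g'=g^0-\mathbb E[g^0\mid g^0_W]$. This vector is independent of $g^0_W$, and $\operatorname{Var}g_i'\le\Gamma_{ii}$. Moreover,

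$$\operatorname{Var}(q^\top g')=\rho,\qquad\operatorname{Var}(q^\top g'\mid g'_U)=r(W\cup U).$$

Under every policy, $r(W\cup U_s)$ lies in $[0,\rho]$ and has mean at least $\rho/8$. It is therefore at least $\rho/16$ with probability at least $1/16$.

**Step 3: Hide the mean from single clients.** Since $q_i\le1/2$, we can split the clients into sets $S_1,S_2$, each of weight at least $1/4$. For $i\in S_l$, put $g_i''=\sqrt\rho\,\xi_l/q(S_l)$, where $\xi_1,\xi_2$ are fresh independent standard Gaussians. Let $g=g'+g''$. Then $\sigma^2=3\rho$, and property 1 holds.

Conditional variance is a minimum over weights, so its value for $g$ is at least the sum of its values for $g'$ and $g''$. For a singleton the latter equals $\rho$, which gives property 2. Step 2 gives property 3.

Finally, $(s+1)\sigma\ge\frac{\tau+1}2\sqrt{3V/2}\ge K/2$. If $s\ge5T_{\rm cov}$, some policy would hear everyone with probability at least $31/32$, contradicting property 3. $\square$

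### A.5 Lower Bounds in Theorems 2 and 3

Fix a $T$-round algorithm. Let $\omega$ consist of its random bits and a table of independent responding sets, one for each round and each law.

**Step 1: Every client must be heard.** In dimension one, let $f_i(x)=Lx^2/2-b_ix$, where

$$q_ib_i=z/n+R(\xi_i-\bar\xi),\qquad z=\pm2\varepsilon.$$

Here the $\xi_i$ are independent standard Gaussians with average $\bar\xi$. Then $F(x)=Lx^2/2-zx$ satisfies (1), and the two signs have disjoint sets of $\varepsilon$-stationary points.

For a proper subset $U$, the vector $(\xi_i-\bar\xi)_{i\in U}$ is nondegenerate. The total variation distance between the two laws of $b_U$ therefore tends to zero as $R\to\infty$. The event that $U_T=U$ and the output lies in a given set is determined by $(\omega,b_U)$. Summing over $U$, the two success probabilities total at most

$$1+\max_{\rm policy}\Pr(U_T=[n])+o(1).$$

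If $T<T_{\rm cov}$, this is below $3/2$ for large $R$. Hence $T^*\ge T_{\rm cov}$.

**Step 2: Construct the chain.** Take $s,\Gamma,g,\sigma$ from Lemma 10. Let $m_0\ge256$ and $N=2m_0+1$. Independently for each $k\le N$, draw vectors $g^k_1,\dots,g^k_n\in\mathbb R^{d_0}$ whose $d_0$ coordinate slices are independent copies of $g/(\sigma\sqrt{d_0})$. Put $z_k=\sum_iq_ig_i^k$. From now on, $o(1)$ refers to $d_0\to\infty$ and is uniform over algorithms.

For $x=(x_1,\dots,x_N)\in(\mathbb R^{d_0})^N$, define

$$\pi(x_k)=\frac{x_k}{\sqrt{1+\|x_k\|^2}},\qquad u_k=\frac{\langle\pi(x_k),z_k\rangle}{\|z_k\|},\qquad u_0=1.$$

Let $\theta=1/200$ and $\gamma=\theta^2/2$. Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0.99]$ and to $1$ on $[1-\theta,\infty)$. Set

$$f_i(x)=\frac\gamma2\|x\|^2-\sum_{k=1}^N\psi(u_{k-1})\big(2+\langle\pi(x_k),g_i^k\rangle\big).\tag{8}$$

The objective $F$ has the same form with $z_k$ in place of $g_i^k$.

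Call the draw *regular* if $1/2\le\|z_k\|\le2$ and $\|g_i^k\|^2\le(\Gamma_{ii}+17)/\sigma^2$ for all $i,k$. This has probability $1-o(1)$. For a regular draw, $F(0)\le0$ and $F\ge-4N$.

The first two derivatives of $\pi$ are bounded independently of dimension. The Hessian of $f_i$ is block tridiagonal, with blocks of norm at most $C(1+\max_k\|g_i^k\|)$. Thus $f_i$ is $C\sqrt{\Gamma_{ii}+17}/\sigma$-smooth. It follows that (1) holds with smoothness constant $C_1/\sigma$ for a universal $C_1$. If all $\Gamma_{ii}\le1$, this bound holds for each client separately.

**Step 3: The gradient is large until the chain is finished.** We show that, for a regular draw,

$$u_N<1-\theta\quad\Longrightarrow\quad\|\nabla F(x)\|\ge c_0:=\gamma\theta/2.\tag{9}$$

Let $k$ be the first index with $u:=u_k<1-\theta$. Then $\psi(u_{k-1})=1$ and $\nabla_{x_k}F=\gamma x_k-a\nabla u_k$, where

$$a=\|z_k\|+\psi'(u)\big(2+\langle\pi(x_{k+1}),z_{k+1}\rangle\big)\ge1/2.$$

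The second term is absent if $k=N$. Put $R=\sqrt{1+\|x_k\|^2}$, $y=x_k/R$ and $e=z_k/\|z_k\|$. Then $\nabla u_k=(e-uy)/R$ and $u^2\le\|y\|^2=1-R^{-2}$. Direct calculation gives

$$-\langle\nabla_{x_k}F,e-y\rangle=\gamma R(1-u)-\frac\gamma R+\frac aR\Big(1-u^2-\frac u{R^2}\Big).$$

If $u\ge0$, the last bracket is at least $(1-u^2)(1-u)\ge\theta^2$, so the right side is at least $\gamma\theta$. If $u<0$, the bracket is at least $R^{-2}$, so the right side is at least $\gamma R(1-R^{-2}+R^{-4})\ge3\gamma/4$. Since $\|e-y\|\le2$, (9) follows.

**Step 4: Define an idealised run.** Let $f_i^{(k)}$ be (8) with the sum stopped at $k$. It depends only on $g^1,\dots,g^{k-1}$ and $g_i^k$. Call a point *$k$-safe* if $u_j\le0.99$ for all $j\ge k$. At such a point, $f_i$ and $f_i^{(k)}$ have the same value and gradient.

Divide the rounds into phases. A phase ends with the first round in which the set of clients heard during that phase is not blind. In phase $m$, assign *level* $2m$ to this last round and level $2m-1$ to all earlier rounds. In the idealised run, queries in a round of level $k$ are answered using $f_i^{(k)}$. We stop this run if it completes phase $m_0$.

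Condition on all the Gaussians, the algorithm's bits, and the rounds before a phase. The algorithm's next $s$ choices of law then form a policy, extended arbitrarily past round $T$. Subsets of blind sets are blind. By Lemma 10, the phase therefore lasts at least $s+1$ rounds with conditional probability at least $1/16$.

Count any phase that never starts as long. The number of long phases then dominates $\operatorname{Bin}(m_0,1/16)$. By Chebyshev's inequality, it exceeds $m_0/32$ with probability at least $1-64/m_0\ge3/4$. Consequently, if

$$T\le m_0(s+1)/32,\tag{10}$$

then with probability at least $3/4$ all $T$ rounds lie within the first $m_0$ phases.

**Step 5: All idealised queries are safe.** To a query by client $i$ at level $k$, attach a set $U$. If $k$ is odd, $U$ consists of the clients heard so far in the phase, including the current round. If $k$ is even, $U=\{i\}$. To the output, if there is one, attach $k=N$ and $U=\emptyset$.

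In each case $U$ is blind, and the point is computed using only

$$\mathcal I_{k,U}=\big(\omega,g^1,\dots,g^{k-1},(g_i^k)_{i\in U}\big).$$

For even $k$, this holds because all earlier rounds have lower level and a client sees only its own answers within a round.

The pair $(k,U)$ is random, so we use a union bound. Fix a query slot (or the output), an index $k$ and a blind set $U$. Define $\tilde x$ by simulating the computation of that point from $\mathcal I_{k,U}$, returning zero if the simulation needs any other information or produces no point. Whenever $(k,U)$ is the attached pair, $\tilde x$ equals the point in the idealised run.

Write $z_k=\bar z+\zeta$ with $\bar z=\mathbb E[z_k\mid g_U^k]$. The Gaussian vector $\zeta$ is independent of $\mathcal I_{k,U}$ and has covariance at most $I/d_0$. Blindness and the law of large numbers give $\|\bar z\|^2\le47/48+o(1)$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,

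$$\langle\pi(\tilde x_k),z_k\rangle\le\|\bar z\|+\langle\pi(\tilde x_k),\zeta\rangle\le\sqrt{47/48}+o(1).$$

For $j>k$, the vector $z_j$ is independent of $\tilde x$, so $\langle\pi(\tilde x_j),z_j\rangle$ has second moment at most $1/d_0$. All $\|z_j\|$ tend to one in probability, and $\sqrt{47/48}<0.99$. Thus $\tilde x$ is $k$-safe with probability $1-o(1)$.

There are at most $(TnM+1)N2^n$ choices in the union bound, independently of $d_0$. With probability $1-o(1)$, every idealised query is therefore safe for its level and the output is $N$-safe. By induction over queries, the real run then agrees with the idealised run for as long as the latter continues.

Under (10), it follows from (9) that with probability at least $3/4-o(1)$ the draw is regular and $\|\nabla F(\hat x)\|\ge c_0$. For large $d_0$, some fixed regular draw therefore has $\|\nabla F(\hat x)\|\ge c_0$ with probability above $1/2$.

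**Step 6: Rescale.** Replace $f_i(x)$ by $\alpha f_i(x/\beta)$, where $\alpha/\beta=2\varepsilon/c_0$ and $\alpha/\beta^2=\sigma L/C_1$. The smoothness constant becomes $L$, and the bound in (9) becomes $2\varepsilon$. The initial gap is at most $4N\alpha$, which is at most $\Delta$ provided

$$N\le c_0^2\sigma X/(16C_1).$$

If $\sigma X$ exceeds a suitable universal constant, we can choose $m_0\ge256$ of order $\sigma X$. Then (10) and Lemma 10 give $T^*\ge c(s+1)\sigma X\ge cKX/2$. Otherwise $KX\le2(s+1)\sigma X\le CT_{\rm cov}$. Together with Step 1, both cases give $T^*\ge c(T_{\rm cov}+KX)$.

The argument is unchanged for the smaller set $\mathcal G$ in Theorem 3, where all the instances are individually smooth. $\square$

### A.6 Learning the Weights from a Trace

*Proof of Proposition 4.* **Step 1: Penalise bias.** The weights $w_i=q_i\mathbf 1\{i\in U_\tau\}$ have risk at most $(1-p)^\tau$. Hence $K\le\sum_{k\ge0}(1-p)^{k/2}\le\Lambda:=2/p$.

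For any survey, put $e_i=(w_i-q_i)/\sqrt{q_i}$ and

$$\Phi=\lambda_{\max}(\mathbb Eee^\top)+\Lambda\|\mathbb Ee\|=\max_{\vartheta\in\mathcal Q}\langle\vartheta,\mathbb E(ee^\top,e)\rangle,$$

where $\mathcal Q=\{(\Gamma,y):\Gamma\succeq0,\ \operatorname{tr}\Gamma\le1,\ \|y\|\le\Lambda\}$. The first term of $\Phi$ is the risk. The weights above have $\Phi\le(1+\Lambda)(1-p)^\tau\le\tau^{-2}$ for all $\tau\ge\tau_0=\operatorname{poly}(1/p)$, so only shorter surveys must be learned.

The survey of Lemma 1 has $\mathbb E\|e\|^2\le8nK^2/\tau^2$. Replace its weights by zero, which gives $\|e\|=1$, whenever $\|e\|>n\Lambda$. This adds at most $8K^2/\tau^2$ to the risk and creates bias at most $16K^2/(\Lambda\tau^2)$. So some survey with $\|e\|\le n\Lambda$ has $\Phi\le32K^2/\tau^2$.

**Step 2: Learn each short survey.** For each $1\le\tau<\tau_0$, run projected online gradient ascent on $\mathcal Q$. Over $m$ linear gains, its regret is at most $C\sqrt m$ times the diameter of $\mathcal Q$ times a bound on the gain norms [21].

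Given the iterate $\vartheta_l$, define $w^l(U)$ to minimise $\langle\vartheta_l,(ee^\top,e)\rangle$ subject to $\operatorname{supp}w\subseteq U$ and $\|e\|\le n\Lambda$. This is a convex program in at most $n$ variables. Observe a fresh window of $\tau$ rounds and use the resulting $\hat H_l=(ee^\top,e)$ as the gain. By Step 1, its conditional mean $H_l$ satisfies $\langle\vartheta_l,H_l\rangle\le32K^2/\tau^2$.

Apply the regret bound, and apply Chebyshev's inequality to the martingales $\sum_l(\hat H_l-H_l)$ and $\sum_l\langle\vartheta_l,\hat H_l-H_l\rangle$. All increments are polynomially bounded. For $m=\operatorname{poly}(n,1/p)$, with probability at least $0.99$, simultaneously for all $\tau<\tau_0$,

$$\max_\vartheta\Big\langle\vartheta,\frac1m\sum_lH_l\Big\rangle\le\hat\Phi_\tau:=\max_\vartheta\Big\langle\vartheta,\frac1m\sum_l\hat H_l\Big\rangle+\frac1{\tau^2}\le\frac{34K^2}{\tau^2}.$$

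By convexity, the averaged rule $\frac1m\sum_lw^l$ has $\Phi\le\hat\Phi_\tau$. The server computes $\hat K^2=\max(1,\max_\tau\tau^2\hat\Phi_\tau)\le34K^2$. Every survey now has risk at most $\hat K^2/\tau^2$ and bias at most $\hat K^2/(\Lambda\tau^2)\le6\hat K/\tau^2$.

**Step 3: Train.** Collect $\nabla F(0)$ in $\lceil\ln(100n)/p\rceil$ rounds, which succeeds with probability at least $0.99$. Then run (4) on fresh rounds with the learned weights. The centred survey errors remain orthogonal, and the squared norm of the total bias is at most

$$\Big(24\hat K\sum_j4^{-j}\|B_j(t)\|_q\Big)^2\le192\hat K^2\sum_j4^{-j}\|B_j(t)\|_q^2.$$

Thus (7) holds with $C\hat K^2$ in place of $64K^2$. The argument of §A.3 finishes in $O(\hat KX)=O(KX)$ further rounds, with total failure probability at most $0.02+1/8<1/4$. $\square$
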